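# The Accuracy Exponent of Independent Learning in Discounted Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of players governs the cost of *radically uncoupled* learning in discounted general-sum Markov games. Fix the discount factor $\gamma$ and the number of actions. The recent layered algorithm of Yorulmaz, Aydın and Başar brings $m$ players to an $\varepsilon$-approximate coarse correlated equilibrium in $(m/\varepsilon)^{O(\log(1/\varepsilon))}$ episodes. We give a deterministic radically uncoupled algorithm whose episode count is polynomial in $1/\varepsilon$, of degree
$$(1+o(1))\,\frac{\log m}{\log(1/\gamma)},$$
with a prefactor polynomial in $m$. We then prove, without complexity assumptions, that this degree is optimal under finite-precision feedback, including its leading constant. Both results express one rule: layer $h$ multiplies the number of episodes by about $\min\{m,\gamma^{2(h-1)}/\varepsilon^2\}$. The lower bound also covers centralized algorithms, and it appears to be new even for normal-form games. There, an equilibrium of accuracy $m^{-1/2}$ found with $2^{m^{o(1)}}$ queries must mix $m^{1-o(1)}$ product distributions.

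## 1 Introduction

Markov games (Shapley, 1953) model agents that act in a common environment while pursuing separate objectives. The number of joint actions is exponential in the number $m$ of players, and avoiding this dependence is a main goal of multi-agent reinforcement learning. V-learning (Jin et al., 2024) and SPoCMAR (Daskalakis et al., 2023) avoid it when computing a coarse correlated equilibrium (CCE), but their output policies need shared randomness.

We consider *radically uncoupled* learning. Each player chooses a Markov policy from her own feedback and should have small regret against every history-dependent deviation. Foster et al. (2023) proved that this is intractable for long horizons. The reason is that a deviator can infer from the early actions which of the learners' profiles is being played.

Yorulmaz et al. (2026) obtained a positive result by giving each layer of the game its own time scale. For horizon $H$ and bounded action sets, their algorithm needs $(mH/\varepsilon)^{O(H)}$ episodes. Truncation turns this into a quasi-polynomial bound for discounted games. They also give a conditional lower bound. Its accuracy exponent is chosen after its support exponent, so it is compatible with a polynomial dependence on $1/\varepsilon$.

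Their upper bound raises both $m$ and $1/\varepsilon$ to the power of the horizon. This suggests the following question:

> *Does each layer have to cost a factor that depends on the accuracy, or only one that depends on the number of players?*

We show that a layer costs the smaller of $m$ and the inverse square of the accuracy required there. Our contributions are as follows.

1. In Section 3, we give a radically uncoupled algorithm that needs $O(m\log m)^H$ episodes for bounded action sets, up to a polynomial factor whose degree is independent of $H$ (Theorem 1). The horizon thus leaves the exponent of $1/\varepsilon$.
2. In Section 4, we transfer this guarantee to discounted games, where it becomes polynomial in $1/\varepsilon$ (Corollary 1).
3. In Section 5, we prove an unconditional lower bound (Theorem 3). For fixed $\gamma$, bounded action sets and a wide range of $m$ and $\varepsilon$, the two bounds show that the optimal number of episodes is $e^{(1+o(1))\Lambda}$, up to a factor polynomial in $m$ and the number of states (Corollary 3). Here
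$$\Lambda:=\frac{\log M}{\log(1/\gamma)}\,\log\frac{1}{\varepsilon M^{1/4}},\qquad M:=\min\{m,\varepsilon^{-2}\}.\tag{1}$$

## 2 Preliminaries and Notations

### 2.1 Notations

We write $[q]=\{1,\dots,q\}$, and $\Delta(X)$ for the distributions on $X$. Logarithms are natural unless a base is shown. Entropy is denoted by $\mathrm{Ent}$ and mutual information by $I$. Throughout, $m\ge3$ and $0<\varepsilon\le1/2$.

### 2.2 Markov games

A game $G$ has $m$ players, a horizon $H\in\mathbb N\cup\{\infty\}$ and a discount factor $\gamma\in(0,1]$, with $\gamma<1$ if $H=\infty$. Let $S_h$ be the set of states that can occur at step $h$, with $S_1=\{s_1\}$. Player $i$ has action set $A_i$ and costs $\ell^i_h(s,\mathbf a)\in[0,1]$. Transitions follow kernels $P_h(\cdot\mid s,\mathbf a)$. Put $S=\max_h|S_h|$ and $A=\max_i|A_i|\ge2$.

A Markov policy depends on the step and the current state. A general policy may depend on all past states and joint actions. The cost of a profile is $J_i(\pi)=\mathbb E^\pi\sum_h\gamma^{h-1}\ell_h^i(s_h,\mathbf a_h)$. If product Markov profiles $\pi_1,\dots,\pi_T$ are played, the regret of player $i$ is
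$$\mathrm{Reg}^i_T=\sup_{\mu^i\ \mathrm{general}}\ \sum_{t=1}^T\big[J_i(\pi_t)-J_i(\mu^i\odot\pi_t^{-i})\big].$$

**Definition 1.** A distribution $\mathfrak P$ over profiles is an *$\varepsilon$-CCE* if $\mathbb E_{\pi\sim\mathfrak P}[J_i(\pi)-J_i(\mu^i\odot\pi^{-i})]\le\varepsilon$ for every $i$ and every general policy $\mu^i$. It is *$T$-sparse* if it is supported on at most $T$ product Markov profiles.

When all regrets are at most $\varepsilon T$, the empirical distribution of play is a $T$-sparse $\varepsilon$-CCE.

### 2.3 Truncation and feedback

For finite $L\le H$, the truncation $G^{[L]}$ keeps the first $L$ layers, with costs $\gamma^{h-1}\ell^i_h$. The value functions $V^{i,\pi}_h(s)$ and $Q_h^{i,\pi}(s,a_i)$ refer to the truncation being played.

We use the transfer principle of Yorulmaz et al. (2026, Theorem 3). If profiles of $G^{[L]}$ are extended by uniform play, their average regret in $G$ exceeds that in $G^{[L]}$ by at most $\sum_{L<h\le H}\gamma^{h-1}$.

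**Definition 2 (Feedback).** Under *$\sigma$-accurate full feedback*, player $i$ is told all values $Q_h^{i,\pi_t}(s,a_i)$ after episode $t$, each within $\sigma$. The errors are arbitrary, except that repeating a profile repeats the report. Under *partial feedback*, she sees the visited states, her own actions and her own costs.

Exact values and rounded values are both examples of accurate full feedback. We call an algorithm *radically uncoupled* if each player uses only her own feedback, her index, the state labels and the parameters $m,A,L,\gamma,\varepsilon$.

## 3 Main Algorithm and Results for Episodic Markov Games

A *schedule* is a tuple $\alpha=(\alpha^i)_{i\in[m]}$ of right-continuous step functions $\alpha^i:[0,1)\to\Delta(A_i)$. Its *breakpoints* are the points where some $\alpha^i$ jumps. Given a schedule $\alpha_s$ for each state and a point $\theta\in[0,1)^L$, let $\pi^\theta$ be the product Markov profile that plays $\alpha_s(\theta_h)$ at each $s\in S_h$.

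Separating time scales resembles letting $\theta$ run through a grid with at least $1/\varepsilon$ points per coordinate. Two design choices avoid that grid. First, the players compress each stage equilibrium to at most $mA$ breakpoints, whatever the accuracy. Second, $\theta$ runs through a digital net, whose size is governed by the numbers of breakpoints.

> **Algorithm 1: Scheduled Backward Induction**
>
> **Input:** truncated game $G^{[L]}$ and accuracy $\varepsilon$. Set
> $$\kappa=\frac{\varepsilon}{16L},\quad\delta=\frac{\kappa}{2L},\quad R_h=\sum_{l=h}^L\gamma^{l-1},\quad k_h=\min\big\{mA,\lceil(R_h/\kappa)^2\log A\rceil\big\}.$$
>
> 1. Each player builds the list $\Theta\subset[0,1)^L$ of Lemma 2 for $(k_1,\dots,k_L,\delta)$.
> 2. For $h=L,\dots,1$ and each $s\in S_h$ in turn, obtain $\alpha_s$ from the procedure of Lemma 1 with $\xi=\kappa/R_h$. A round of that procedure with profile $x$ takes one episode for each $\theta\in\Theta$. In that episode, the players use $x$ at $s$, follow $\pi^\theta$ in later layers, and act uniformly elsewhere. Player $i$'s feedback for the round is the average of her reported vectors $Q^i_h(s,\cdot)/R_h$.
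> 3. Let $T_0$ be the number of episodes so far. Cycle through $(\pi^\theta)_{\theta\in\Theta}$ for $\lceil8L/\varepsilon\rceil T_0$ further episodes.

The players have no message channel or shared randomness. In Step 2, however, they do signal through their effect on one another's feedback. We make no assumption about who can affect whom.

**Theorem 1.** *Suppose all players run Algorithm 1 under $\sigma$-accurate full feedback with $\sigma\le\varepsilon/(32L)$. The algorithm is deterministic and radically uncoupled. It lasts*
$$T\le S\cdot\mathrm{poly}(m,A,L,1/\varepsilon)\cdot\prod_{h=1}^L44\,k_h(\log_2k_1+6)$$
*episodes, where the degree of the polynomial is an absolute constant. Every player has regret at most $\varepsilon T/2$ in $G^{[L]}$ and performs $\mathrm{poly}(T)$ operations.*

*Proof Outline.* Step 2 solves the stage games by backward induction. For uniform $\theta\in[0,1)^L$, the history before layer $h$ says nothing about $\theta_h$, so the law of $\pi^\theta$ is an approximate CCE. A trajectory depends on only about $\sum_h\log_2k_h$ binary digits of $\theta$. The list $\Theta$ makes that many leading digits independent, however they are divided among the layers. Appendix B gives the full proof. ∎

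For an undiscounted game of horizon $H$, this gives $T\le S\cdot\mathrm{poly}(m,A,H,1/\varepsilon)\cdot O(mA\log(mA))^H$.

## 4 Approximating Equilibria of Discounted Markov Games

In this section $H=\infty$, and implied constants may depend on $\gamma$ and $A$.

**Corollary 1.** *Let $L=\big\lceil\log\frac{2}{(1-\gamma)\varepsilon}\big/\log\frac1\gamma\big\rceil$. Run Algorithm 1 on $G^{[L]}$ as in Theorem 1, and extend its profiles by uniform play. Then every player has regret at most $\varepsilon T$ in $G$. Moreover,*
$$T\le S\,m^{O(1)}\,\varepsilon^{-d}\quad\text{with}\quad d=\frac{\log(m\log m)}{\log(1/\gamma)}+O(1),\tag{2}$$
$$T\le S\,m^{O(1)}\exp\big(\Lambda+O(L\log(2L))\big).\tag{3}$$

*Proof.* The discarded tail is at most $\varepsilon/2$, so the transfer principle gives the regret bound. Inequality (2) follows from $k_h\le mA$ and $L=\log(1/\varepsilon)/\log(1/\gamma)+O(1)$.

For (3), put $\lambda_h=\log\min\{m,\gamma^{2(h-1)}\varepsilon^{-2}\}$. Since $R_h\le\gamma^{h-1}/(1-\gamma)$, we have $\log k_h\le(\lambda_h)_++O(\log(2L))$. In particular, $\log k_1=O(L)$. The sequence $(\lambda_h)_+$ is nonincreasing and starts at $\log M$. Comparison with an integral therefore gives
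$$\sum_{h\ge1}(\lambda_h)_+=\frac1{\log(1/\gamma)}\int_0^{\log(1/\varepsilon)}\min\{\log M,2u\}\,du+O(\log M)=\Lambda+O(\log M).\tag{4}$$
Substituting these estimates into Theorem 1 proves (3). ∎

## 5 Lower Bound for Discounted Markov Games

Following Foster et al. (2023), we prove the lower bound for the easier task of finding a sparse CCE centrally. A *cost query* names a layer, a state and a joint action, and returns the costs of all players.

The hard instances are *chain games* of length $L\le H$. A chain game has two actions per player and one state per layer. At most $M$ players have nonzero costs, and each of them has these costs in a single known layer $h\le L$. For $H=\infty$, this is a stationary game with $L+1$ states, the last one absorbing.

We rely on the randomized version of the fixed-point lower bound of Hirsch et al. (1989).

**Theorem 2 (Babichenko, 2016).** *There are constants $\lambda\ge1$ and $\delta_0,c_0>0$ such that the following holds for all large $n$. Suppose a randomized algorithm, for every $f:[0,1]^n\to[0,1]^n$ that is $\lambda$-Lipschitz in $\|\cdot\|_\infty$, finds a point $y$ with $\|f(y)-y\|_\infty\le\delta_0$ with probability at least $1/2$. Then it makes at least $2^{c_0n}$ evaluations of $f$ in the worst case.*

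**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose a randomized algorithm makes at most $\mathcal Q\ge1$ cost queries and, in every $m$-player chain game of length $L$, outputs a $T$-sparse $\varepsilon$-CCE with probability at least $2/3$. Then*
$$\log T\ \ge\ \sum_{h=1}^L\log\min\Big\{m,\frac{\gamma^{2(h-1)}}{\varepsilon^2}\Big\}\ -\ CL\sqrt{\log M\cdot\log\big(L\log(\mathcal QM)\big)}.\tag{5}$$

*Proof Outline.* In each layer, a group of $q\approx M/L$ players tries to match a word from a random code in $\{\pm1\}^q$. The word is selected from their own joint action, by a rule built from a hard function $f$. The rule has two properties:

- Unless it meets an approximate fixed point of $f$, the selected word has normalized correlation at most $q^{-1/2+o(1)}$ with the joint action.
- Under every product distribution, the selected word has entropy $o(\log q)$.

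By the first property, the players earn almost nothing. By the second, nearly all uncertainty about the word comes from the hidden index of the profile. If layer $h$ reveals $I_h$ nats about that index, an average deviator earns about $e^{-I_h/2}$. Equilibrium therefore forces each $I_h$ to be large, while $\sum_hI_h\le\log T$. Appendix C gives the full proof. ∎

**Corollary 2.** *Consider any learning procedure that receives partial feedback and $\sigma$-accurate full feedback, where $0<\sigma\le1$. Suppose that in every chain game of length $L$, with probability at least $3/4$, all regrets after $T$ episodes are at most $\varepsilon T$. Then (5) holds with $M/\sigma$ in place of $\mathcal QM$, for a larger absolute constant $C$.*

*Proof.* We may assume $L\le M$ and $\log T\le L\log M$, since otherwise the claim is trivial. A trajectory can be simulated with $L$ queries. All $Q$-values of a profile are known multiples, by factors at most one, of $3M$ expected one-step costs.

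Estimate these costs by sampling, and reuse the estimates when a profile repeats. By Hoeffding's inequality, $\mathcal Q=O(TM\sigma^{-2}\log(TM))$ queries make all reports $\sigma$-accurate with probability $11/12$. The simulation then succeeds with probability at least $2/3$. Apply Theorem 3, noting that $\log(\mathcal QM)=O(L\log(M/\sigma))$. ∎

**Corollary 3.** *Fix $A$, use the feedback accuracy $\sigma=\varepsilon/(32L)$ of Theorem 1, and let $m\to\infty$.*

1. *Fix $\gamma<1$ and $H=\infty$. If $\varepsilon\to0$ and $\log\log(1/\varepsilon)=o(\log m)$, then $e^{(1-o(1))\Lambda}$ episodes are necessary and $S\,m^{O(1)}e^{(1+o(1))\Lambda}$ are sufficient.*
2. *For fixed $\gamma<1$ and $H=\infty$, the best exponent in a guarantee $T\le(mS)^{O(1)}\varepsilon^{-d(m)}$ is $d(m)=(1+o(1))\log m/\log(1/\gamma)$.*
3. *If $\gamma=1$, $H=m^{o(1)}$ and $\varepsilon=m^{-1/2}$, then $m^{(1-o(1))H}$ episodes are necessary and $S\,m^{(1+o(1))H+O(1)}$ are sufficient.*
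4. *In two-action normal-form games, an algorithm that finds an $m^{-1/2}$-CCE with $2^{m^{o(1)}}$ queries needs sparsity $m^{1-o(1)}$. Sparsity $2m+1$ is attainable at every accuracy with $\mathrm{poly}(m,1/\varepsilon)$ queries.*

*Proof.* In part 1, $\Lambda=\Theta(\log M\log(1/\varepsilon))$ and $\log\log(1/\varepsilon)=o(\log M)$. Apply (3) for the upper bound. For the lower bound, apply (4) and Corollary 2 to the layers with $\gamma^{h-1}\ge\varepsilon$. All error terms are $o(\Lambda)$.

Part 2 follows from (2) and from part 1 with $\varepsilon=m^{-\log m}$. Part 3 follows from Theorem 1 and Corollary 2 with $L=H$. Part 4 follows from Theorem 3 with $L=1$, and from Lemma 1 with sampled feedback. ∎

Some restriction on the range of $\varepsilon$ in part 1 is unavoidable for a query bound, because $L2^m$ queries reveal a chain game completely.

## 6 Conclusion

For bounded action sets, each layer of a Markov game multiplies the cost of independent learning by about $\min\{m,\gamma^{2(h-1)}/\varepsilon^2\}$. The dependence on accuracy is therefore polynomial, of degree $(1+o(1))\log m/\log(1/\gamma)$. When $m$ is polynomial in $1/\varepsilon$, the quasi-polynomial form of the bound of Yorulmaz et al. (2026) is necessary.

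Three limitations remain. The bounds match only when the action sets are small, and we have not determined the dependence on $A$. The lower bound does not cover feedback of infinite precision. Finally, Algorithm 1 relies on indexed players who signal through play. Whether a simple gradient-type rule attains the same exponent is open.

## Appendix A: Related Work

Sparse CCEs, and deviations that learn the hidden index, are due to Foster et al. (2023). Their $2^{\Omega(m)}$ query bound needs a horizon that grows with $m$. Anagnostides et al. (2024) and Peng and Rubinstein (2024) extended the approach to extensive-form games. These arguments locate a stage that reveals almost nothing about the index. We need a stronger statement, namely that one stage can be forced to reveal $(1-o(1))\log m$ nats.

For normal-form games, arXiv:2612.12219 proves that every constant sparsity is PPAD-hard with three players. Corollary 3(4) concerns a different model, with many players and cost queries, and reaches nearly linear sparsity. Upper bounds obtained by counting incentive constraints are classical (Germano and Lugosi, 2007), as is computing equilibria in the form of mixtures of products (Papadimitriou and Roughgarden, 2008).

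Several other ingredients are borrowed. Treating uncoupled play as communication follows Hart and Mansour (2010). Lemma 2 combines digital nets (Niederreiter, 1992), a Gilbert–Varshamov construction for ordered codes (Rosenbloom and Tsfasman, 1997), and sampling one bit at a time (Knuth and Yao, 1976). Random-sign payoffs appear in Azrieli and Shmaya (2013), and codes were combined with Brouwer functions by Rubinstein (2016). Lemma 3(a) is the standard exponential-weights potential argument, applied to outcomes generated by $f$.

## Appendix B: Convergence Analysis of Algorithm 1

### B.1 Short schedules for a stage game

**Lemma 1.** *Consider a normal-form game with costs $\Gamma^i\in[0,1]$, and let $\xi>0$. Suppose that whenever the product profile $x$ is played, player $i$ receives the same vector $F^i(x)$, with $\|F^i(x)-\Gamma^i(\cdot,x^{-i})\|_\infty\le\xi$. Put $n_\xi=\lceil\xi^{-2}\log A\rceil$.*

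*There is a deterministic radically uncoupled procedure, lasting a predetermined number $\mathrm{poly}(m,A,\lceil1/\xi\rceil)$ of rounds, that produces a schedule $\alpha$ with at most $\min\{mA,n_\xi\}$ breakpoints and*
$$\int_0^1\big[\Gamma^i(\alpha(\theta))-\Gamma^i(a,\alpha^{-i}(\theta))\big]\,d\theta\le5\xi\qquad\text{for all }i\text{ and }a\in A_i.$$

*Proof.* Clip the feedback to $[0,1]$, and put $r^i(x,a)=\langle x^i,F^i(x)\rangle-F^i(x)_a\in[-1,1]$. This is within $2\xi$ of the true regret at $x$. It therefore suffices to obtain
$$\int_0^1r^i(\alpha(\theta),a)\,d\theta\le3\xi.\tag{6}$$

A player who runs Hedge for $n_\xi$ rounds makes the average of $r^i(\cdot,a)$ at most $\xi$ for every $a$, whatever the others do (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). If $n_\xi\le mA$, all players do so and place their iterates on equal subintervals, which proves the lemma. Assume from now on that $n_\xi>mA$.

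*Channels.* A profile is *stored* if every player remembers her own component under a common label. For stored profiles $x,y$, define the hybrids
$$x^{[j]}=(y^1,\dots,y^j,x^{j+1},\dots,x^m).$$
The *channel* $(x,y,j)$ is tested by playing $x^{[j-1]}$ and then $x^{[j]}$. A player $i\ne j$ whose feedback differs in these two rounds records a *link* $j\to i$.

The two hybrids differ only in the strategy of $j$. Thus $j$ can later send $i$ one bit, without error, by choosing which hybrid is played. By using all tested channels in a fixed order, every player broadcasts one bit along all her outgoing links. She does not need to know which links exist.

Let $\mathrm{Anc}(i)$ consist of $i$ and all players with a directed path to $i$. To *flood* data, each player keeps a table with one fixed-length slot per player and fills in her own slot. All players then broadcast and merge their tables $m$ times. Afterwards, $i$ holds the data of exactly the players in $\mathrm{Anc}(i)$.

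*Phases.* Let $\nu=\lceil2mA/\xi\rceil$ and $\mathcal G=\{0,1/\nu,\dots,1-1/\nu\}$. Start without links, and run $m^2$ phases. Each phase builds a new schedule with breakpoints in $\mathcal G$.

A phase begins by flooding the recorded links. Each player $i$ then knows her strongly connected component and her *rank* $|\mathrm{Anc}(i)|$. Members of a component have the same ancestors, and ancestors outside the component have smaller rank. For $p=1,\dots,m$, the players of rank below $p$ already have schedules, and the following steps are performed.

1. For each $g\in\mathcal G$, play $n_\xi$ rounds. Each player $j$ of rank below $p$ plays $\alpha^j(g)$, and all others run Hedge afresh. Call the resulting profiles $x_{p,g,e}$, for $e\in[n_\xi]$.
2. Flood the existing breakpoints and the numbers $\tilde r^i(x_{p,g,e},a)$, where $\tilde r^i$ is $r^i$ rounded down to a multiple of $\xi$.
3. Let $\mathcal C$ be a component of rank $p$. The breakpoints of its outside ancestors cut $[0,1)$ into a family $\mathcal I$ of intervals. Write $g_I$ for the left endpoint of $I\in\mathcal I$. Each member of $\mathcal C$ computes the lexicographically least vertex of the polytope
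$$w\ge0,\qquad\sum_ew_{I,e}=|I|\quad(I\in\mathcal I),\qquad\sum_{I,e}w_{I,e}\,\tilde r^i(x_{p,g_I,e},a)\le\xi\quad(i\in\mathcal C,\ a\in A_i).$$
4. The members cut each $I$ into consecutive pieces of lengths $w_{I,e}$, and round the new cut points down to $\mathcal G$. For $\theta$ in piece $(I,e)$, put $x_{\mathcal C}(\theta)=x_{p,g_I,e}$. Each $i\in\mathcal C$ sets $\alpha^i(\theta)=x^i_{\mathcal C}(\theta)$.

At the end of the phase, the players store all profiles $x_{p,g,e}$ and $\alpha(g)$. They test all channels formed from pairs of these profiles and record any new links. Old channels and links are kept. Every step takes a predetermined polynomial number of rounds and polynomial computation.

*Number of breakpoints.* By the Hedge guarantee, the polytope contains the point $w_{I,e}=|I|/n_\xi$. A vertex has at most $|\mathcal I|+|\mathcal C|A$ positive coordinates. Hence $\mathcal C$ adds at most $|\mathcal C|A$ cut points, and the whole schedule has at most $mA$ breakpoints.

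*Regret.* Replacing $\tilde r^i$ by $r^i$ costs at most $\xi$. Rounding the cut points changes $x_{\mathcal C}$ on a set of measure at most $mA/\nu\le\xi/2$, which costs at most another $\xi$. Therefore
$$\int_0^1r^i(x_{\mathcal C}(\theta),a)\,d\theta\le3\xi\qquad(i\in\mathcal C).\tag{7}$$

Feedback is repeatable and flooding is free of errors. The profiles stored in a phase thus depend only on the links present at its start. Once a phase adds no link, no later phase adds one. There are fewer than $m^2$ possible links, so the last phase adds none.

In the last phase, fix $i\in\mathcal C$ and $\theta$. The stored profiles $x=x_{\mathcal C}(\theta)$ and $y=\alpha(\theta)$ agree on $\mathrm{Anc}(i)$. For $j\in\mathrm{Anc}(i)$, the hybrids $x^{[j-1]}$ and $x^{[j]}$ are equal. For every other $j$, they give $i$ the same feedback, because no link $j\to i$ was found. Hence $F^i(x)=F^i(y)$, and so $r^i(x,a)=r^i(y,a)$. Now (7) gives (6). ∎

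### B.2 Replacing the grid by a digital net

**Lemma 2.** *Let $k_1\ge\dots\ge k_L\ge1$ and $\delta\in(0,1)$. From these numbers alone, one can construct in time $\mathrm{poly}(N)$ a list $\Theta$ of*
$$N\le4\delta^{-3}\prod_{h=1}^L44\,k_h(\log_2k_1+6)$$
*points of $[0,1)^L$ with the following property. Suppose each schedule in layer $h$ has at most $k_h$ breakpoints. Start at any state and play $\pi^\theta$, or $\mu^i\odot(\pi^\theta)^{-i}$ for a fixed general policy $\mu^i$. Then the trajectory laws for $\theta$ uniform on $\Theta$ and for $\theta$ uniform on $[0,1)^L$ are within $\delta$ in total variation.*

*Proof.* Put
$$E=\sum_h\lceil\log_2k_h\rceil+3L+\lceil2\log_2(1/\delta)\rceil,$$
and let $N=2^d$ be the least power of two exceeding $2^E\binom{E+L}{L}$.

We choose vectors $v_{h,e}\in\mathbb F_2^d$, for $h\in[L]$ and $e\in[E]$, such that $\{v_{h,e}:e\le e_h\}$ is linearly independent whenever $e_1+\dots+e_L\le E$. They can be chosen greedily in lexicographic order, because each new vector must avoid at most $\binom{E+L}L$ subspaces of size at most $2^E$. For each $t\in\mathbb F_2^d$, the list $\Theta$ contains the point whose $h$-th coordinate has binary digits $\langle v_{h,1},t\rangle,\dots,\langle v_{h,E},t\rangle$.

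Generate a trajectory as follows. At a state $s\in S_h$, read the digits of $\theta_h$ in order until the dyadic interval they determine has no breakpoint of $\alpha_s$ in its interior. This determines $\alpha_s(\theta_h)$. Abort if more than $E$ digits would be read in total.

By linear independence, the digits read are independent fair bits under both laws of $\theta$. The two trajectories can therefore be coupled to agree unless the process aborts.

Under the continuous law, let $D_h$ be the number of digits needed in layer $h$. Conditionally on the past, $\Pr(D_h>e)\le k_h2^{-e}$. Thus $D_h-\lceil\log_2k_h\rceil$ is stochastically dominated by a geometric variable $Y$ with $\Pr(Y=e)=2^{-e}$ for $e\ge1$. We have $\mathbb E\,2^{Y/2}=1+\sqrt2<2^{3/2}$. By Markov's inequality, the abort probability is at most
$$2^{3L/2}\cdot2^{-(3L+2\log_2(1/\delta))/2}=\delta.$$

For the size of the list, note that $2^E\le2\delta^{-2}\prod_h16k_h$ and
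$$\binom{E+L}L\le\big(\mathrm e\,(1+E/L)\big)^L\le\big(\mathrm e\,(\log_2k_1+6)\big)^L\Big(1+\frac{\log_2(1/\delta)}{3L}\Big)^L\le\frac{\big(\mathrm e\,(\log_2k_1+6)\big)^L}{\delta}.$$
The bound follows from $N\le2^{E+1}\binom{E+L}L$ and $16\mathrm e<44$. ∎

### B.3 Proof of Theorem 1

For $s\in S_h$, define
$$U^i(s)=\int_{[0,1)^L}V_h^{i,\pi^\theta}(s)\,d\theta,\qquad\Gamma^i_s(\mathbf a)=\gamma^{h-1}\ell_h^i(s,\mathbf a)+\sum_{s'}P_h(s'\mid s,\mathbf a)\,U^i(s'),$$
with $U^i=0$ after layer $L$. The stage game $\Gamma_s$ has costs in $[0,R_h]$ and depends only on the schedules of later layers.

By Lemma 2, the averaged report in Step 2 is within $\sigma+L\delta\le\kappa$ of $\Gamma_s^i(\cdot,x^{-i})$. Repeating $x$ repeats the same $N$ Markov profiles, so it repeats the report. Lemma 1 therefore applies to $\Gamma_s/R_h$. It gives a schedule with at most $k_h$ breakpoints such that
$$\int_0^1\Gamma_s^i(a,\alpha_s^{-i}(u))\,du\ \ge\ \int_0^1\Gamma_s^i(\alpha_s(u))\,du-5\kappa\ =\ U^i(s)-5\kappa\qquad(a\in A_i).\tag{8}$$

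Let $\theta$ be uniform on $[0,1)^L$, and let player $i$ use any general policy. The history up to $s_h$ and her action there are independent of $\theta_h$. Summing (8) along the trajectory shows that her expected cost is at least $U^i(s_1)-5L\kappa$.

By Lemma 2, passing to $\Theta$ changes each of the two compared costs by at most $L\delta$. The uniform distribution on $(\pi^\theta)_{\theta\in\Theta}$ is thus a CCE with error at most $5L\kappa+2L\delta\le3\varepsilon/8$.

Step 2 takes $T_0\le SLN\cdot\mathrm{poly}(m,A,L,1/\varepsilon)$ episodes. This number is a multiple of $N$, so Step 3 consists of whole cycles. The total regret is at most $LT_0+3\varepsilon T/8\le\varepsilon T/2$. The bound on $T$ follows from the bound on $N$ in Lemma 2. ∎

## Appendix C: Proofs for the Lower Bound

Let $\lambda$ and $\delta_0$ be as in Theorem 2. Fix a constant $\rho\le\min\{\delta_0,1\}/4$ with $1/\rho\in\mathbb N$. Let $3\le n\le q$, and let $f:[0,1]^n\to[0,1]^n$ be $\lambda$-Lipschitz. Call $y$ a *solution* if $\|f(y)-y\|_\infty\le4\rho$. Set
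$$\tau=\log(n\log q),\qquad K=\big\lceil\sqrt{\tau\log q}\,\big\rceil,\qquad J=\Big\lceil\frac{\log(q+2)}{\rho K}\Big\rceil,\qquad D=nK.$$

A *letter* is an element of $\Sigma=\{0,\rho,\dots,1\}^D$. We write it as $c=(c^1,\dots,c^K)$, with $c^r\in[0,1]^n$. A *word* is an element of $\mathcal W=\Sigma^J$. Define
$$b=\log|\mathcal W|\ge JD,\qquad B=\frac{b^2(1+\lambda)^K}{\rho}\ge8,\qquad\vartheta=2Bb^{3/2}\sqrt q,\qquad E_0=J\log(D+1)+2.$$

Since $\tau\le2\log q$, we have $\tau=O(K)$ and $KJ=O(\log q)$. It follows that $\log b$ and $\log(D+1)$ are $O(\tau)$, and that $J\tau=O(K)$. Hence
$$E_0+\log(\vartheta/\sqrt q)=O(K).\tag{9}$$
All implied constants in this appendix are absolute.

### C.1 Avoiding heavy letters

For weights $z:\Sigma\to(0,\infty)$, write $|z|=\sum_cz(c)$. Put $z_0=z$, and for $r=1,\dots,K$ define
$$y^r=\frac{\sum_cz_{r-1}(c)\,c^r}{|z_{r-1}|},\qquad x^r=f(y^r),\qquad z_r(c)=z_{r-1}(c)\,e^{-\|c^r-x^r\|_\infty}.$$
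Let $X(z)=(x^1,\dots,x^K)\in[0,1]^D$.

**Lemma 3.**

*(a) If no $y^r$ is a solution, then every letter $c$ with $\|c-X(z)\|_\infty\le\rho$ satisfies $z(c)\le e^{-\rho K}|z|$.*

*(b) For all positive $z,z'$, we have $\|X(z)-X(z')\|_\infty\le(1+\lambda)^K\|\log z-\log z'\|_\infty$.*

*Proof.* (a) By convexity, the $z_{r-1}$-average of $\|c^r-x^r\|_\infty$ is at least $\|y^r-x^r\|_\infty>4\rho$. Since $e^{-u}\le1-u/2$ on $[0,1]$, we get $|z_r|\le e^{-2\rho}|z_{r-1}|$. A letter $c$ as in the statement therefore satisfies
$$e^{-\rho K}z(c)\le z_K(c)\le|z_K|\le e^{-2\rho K}|z|.$$

(b) Let $\Delta_r=\|\log z_r-\log z'_r\|_\infty$. Interpolate linearly between $\log z_{r-1}$ and $\log z'_{r-1}$. The derivative of each coordinate of the weighted mean is the covariance of a $[0,1]$-valued variable with a variable bounded by $\Delta_{r-1}$. Thus $\|y^r-y'^r\|_\infty\le\Delta_{r-1}$.

It follows that $\|x^r-x'^r\|_\infty\le\lambda\Delta_{r-1}$ and $\Delta_r\le(1+\lambda)\Delta_{r-1}$. Induction on $r$ completes the proof. ∎

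### C.2 The code

**Lemma 4.** *There are vectors $\chi_w\in\{\pm1\}^q$, for $w\in\mathcal W$, that do not depend on $f$ and have the following properties.*

*(a) For each $a\in\{\pm1\}^q$, fewer than $q$ words satisfy $\langle\chi_w,a\rangle>\vartheta$.*

*(b) For each $p\in\Delta(\mathcal W)$,*
$$\frac1q\Big\|\sum_wp(w)\chi_w\Big\|_1\ \ge\ \frac12e^{-\mathrm{Ent}(p)/2}-6\sqrt{b/q}.$$

*Proof.* Choose all entries independently and uniformly. Hoeffding's inequality gives $\Pr(\langle\chi_w,a\rangle>\vartheta)\le e^{-\vartheta^2/(2q)}\le e^{-b-3}$. By a union bound over $a$ and over sets of $q$ words, (a) fails with probability at most $2^qe^{bq}e^{-(b+3)q}<1/2$.

For (b), denote its left side by $\Phi(p)$. The inequalities of Khintchine and Jensen give
$$\mathbb E\,\Phi(p)\ge\tfrac12\|p\|_2\ge\tfrac12e^{-\mathrm{Ent}(p)/2}.$$
Let $\varsigma$ be an independent vector of random signs. Symmetrization, contraction for the absolute value, and Massart's lemma (Shalev-Shwartz and Ben-David, 2014, Chapter 26) give
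$$\mathbb E\sup_p\big[\mathbb E\,\Phi(p)-\Phi(p)\big]\le\frac2q\,\mathbb E\max_w\langle\varsigma,\chi_w\rangle\le2\sqrt{2b/q}.$$
The supremum is nonnegative, as point masses show. By Markov's inequality, it exceeds $6\sqrt{b/q}$ with probability less than $1/2$. Some code therefore has both properties. ∎

### C.3 Selecting a word

For $x\in[0,1]^D$ and $u\in[0,1)$, define the letter $\mathrm{rd}_u(x)=\rho\lfloor x/\rho+u\rfloor$, using the same $u$ in all coordinates. It is within $\rho$ of $x$. As $u$ varies, each coordinate jumps at most once, so the letter takes at most $D+1$ values. For uniform $u$,
$$\Pr\big(\mathrm{rd}_u(x)\ne\mathrm{rd}_u(x')\big)\le D\|x-x'\|_\infty/\rho.\tag{10}$$

For $a\in[-1,1]^q$, give each word the weight
$$\omega_a(w)=\exp\Big(-b\cdot\mathrm{clip}_{[0,1]}\big(2-\langle\chi_w,a\rangle/\vartheta\big)\Big).$$
This weight is $1/|\mathcal W|$ when $\langle\chi_w,a\rangle\le\vartheta$, and it is $1$ when $\langle\chi_w,a\rangle\ge2\vartheta$.

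Given $u\in[0,1)^J$, build the word $W(a,u)=(w_1,\dots,w_J)$ one letter at a time. At step $j$, let $z(c)$ be the total $\omega_a$-weight of the words that begin with $(w_1,\dots,w_{j-1},c)$. Then set $w_j=\mathrm{rd}_{u_j}(X(z))$. Call $(a,u)$ *revealing* if this computation evaluates $f$ at a solution.

Rounding after every $K$ evaluations stops the sensitivity in Lemma 3(b) from compounding. Each rounding costs at most $\log(D+1)$ nats of entropy. The choice of $K$ balances these two losses.

**Lemma 5.** *Let $u$ be uniform on $[0,1)^J$.*

*(a) If $a\in\{\pm1\}^q$ and $(a,u)$ is not revealing, then $\langle\chi_{W(a,u)},a\rangle<2\vartheta$.*

*(b) If $a,a'\in\{\pm1\}^q$ differ in one coordinate, then $\Pr(W(a,u)\ne W(a',u))\le q^{-1/2}$.*

*(c) If $Z\in\{\pm1\}^q$ has independent coordinates and is independent of $u$, then $\mathrm{Ent}(W(Z,u))\le E_0$.*

*Proof.* (a) By Lemma 4(a), the total weight of all words is at most $q+1$. By Lemma 3(a), each new letter multiplies the weight of the words extending the current prefix by at most $e^{-\rho K}$. Hence $\omega_a(W(a,u))\le(q+1)e^{-\rho KJ}<1$, which proves (a).

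For the other parts, put $\|v\|_\chi=\max_w|\langle\chi_w,v\rangle|$. For any $a,a'\in[-1,1]^q$,
$$\|\log\omega_a-\log\omega_{a'}\|_\infty\le(b/\vartheta)\|a-a'\|_\chi.$$
While the two computations have the same prefix, their letter weights satisfy the same bound. Apply Lemma 3(b) and (10), and take a union bound over the $J$ letters. This gives
$$\Pr\big(W(a,u)\ne W(a',u)\big)\le\frac{JD(1+\lambda)^Kb}{\rho\,\vartheta}\|a-a'\|_\chi\le\frac{\|a-a'\|_\chi}{2b^{3/2}\sqrt q}.\tag{11}$$

(b) Here $\|a-a'\|_\chi=2$, so (11) gives the claim.

(c) Let $\bar a=\mathbb EZ$. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\|Z-\bar a\|_\chi\le\sqrt{2q\log(2|\mathcal W|)}\le2\sqrt{qb}.$$
By (11), the words $W(Z,u)$ and $W(\bar a,u)$ differ with probability at most $1/b$. The second word takes at most $(D+1)^J$ values. Fano's inequality now gives
$$\mathrm{Ent}(W(Z,u))\le J\log(D+1)+\log2+\frac1b\log|\mathcal W|\le E_0.\qquad∎$$

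### C.4 The chain game

Take disjoint groups $\mathcal N_1,\dots,\mathcal N_L$ of $q$ players each, with actions $\pm1$. Identify each group with $[q]$. Suppose group $\mathcal N_h$ plays $a\in\{\pm1\}^q$ in layer $h$. Its member $i$ then has cost $(1-v_i(a))/2$, where
$$v_i(a)=a_i\,\mathbb E_u\big[\chi_{W(a,u)}(i)\big].$$
All other costs are zero. Call this game $G_f$.

The possible computations of $W(a,\cdot)$ form a tree of depth $J$ with branching at most $D+1$. A cost query can therefore be answered exactly with at most $KJ(D+1)^J=e^{O(K)}=q^{O(1)}$ evaluations of $f$.

Given a $T$-sparse distribution $\mathfrak P$, draw the index $t$ of a profile from $\mathfrak P$ and play that profile. Let $Z_h$ be the action vector of $\mathcal N_h$ in layer $h$. Draw independent uniform $u^{(1)},\dots,u^{(L)}\in[0,1)^J$, and put $W_h=W(Z_h,u^{(h)})$.

**Proposition 1.** *Let $\mathfrak P$ be a $T$-sparse $\varepsilon$-CCE of $G_f$. Suppose that for every $h$, the pair $(Z_h,u^{(h)})$ is revealing with probability at most $q^{-1/2}$. Then*
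$$\log T\ge\sum_{h=1}^L\log\min\{q,\gamma^{2(h-1)}\varepsilon^{-2}\}-O(LK).$$

*Proof.* Let $I_h=I(t;Z_h\mid Z_{<h})$. The chain rule gives $\sum_hI_h\le\mathrm{Ent}(t)\le\log T$.

Given $(t,Z_{<h})$, the coordinates of $Z_h$ are independent. Data processing and Lemma 5(c) therefore give
$$\mathrm{Ent}(W_h\mid Z_{<h})=I(t;W_h\mid Z_{<h})+\mathrm{Ent}(W_h\mid t,Z_{<h})\le I_h+E_0.\tag{12}$$

By Lemma 5(a), the average payoff of $\mathcal N_h$ under $\mathfrak P$ satisfies
$$\frac1q\sum_i\mathbb E\,v_i(Z_h)=\frac1q\,\mathbb E\langle\chi_{W_h},Z_h\rangle\le\frac{2\vartheta}q+\frac1{\sqrt q}.\tag{13}$$

Let $p(\cdot\mid Z_{<h})$ be the conditional law of $W_h$. Consider the deviation of $i\in\mathcal N_h$ that acts arbitrarily outside layer $h$, and in layer $h$ plays
$$\beta_i=\operatorname{sign}\sum_wp(w\mid Z_{<h})\chi_w(i),$$
with ties broken arbitrarily. This is a general policy that does not depend on $t$. The other players use Markov policies and each layer has one state, so the deviation does not change their actions. By Lemma 5(b),
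$$\mathbb E\,v_i(\beta_i,Z_h^{-i})\ge\mathbb E\big[\beta_i\chi_{W_h}(i)\big]-\frac2{\sqrt q}=\mathbb E\Big|\sum_wp(w\mid Z_{<h})\chi_w(i)\Big|-\frac2{\sqrt q}.$$
Average over $i$, and apply Lemma 4(b), Jensen's inequality and (12):
$$\frac1q\sum_i\mathbb E\,v_i(\beta_i,Z_h^{-i})\ge\frac12e^{-(I_h+E_0)/2}-\frac{6\sqrt b+2}{\sqrt q}.\tag{14}$$

Since $\mathfrak P$ is an $\varepsilon$-CCE, no deviation raises $\mathbb E\,v_i$ by more than $2\varepsilon\gamma^{1-h}$. Also $\vartheta/\sqrt q\ge16\sqrt b\ge6\sqrt b+3$. Comparing (13) with (14) gives
$$\frac12e^{-(I_h+E_0)/2}\le2\varepsilon\gamma^{1-h}+\frac{3\vartheta}q\le\frac{5\vartheta}{\sqrt q}\max\{\varepsilon\gamma^{1-h},q^{-1/2}\}.$$
Hence
$$I_h\ge\log\min\{q,\gamma^{2(h-1)}\varepsilon^{-2}\}-E_0-2\log(10\vartheta/\sqrt q).$$
Sum over $h$ and apply (9). ∎

### C.5 Proof of Theorem 3

Put $\tau_0=\log(L\log(\mathcal QM))\ge\log\log3>0$. Let $C_1$ be a large absolute constant, and then let $c>0$ be a sufficiently small absolute constant.

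The sum in (5) is at most $L\log M$. If $\tau_0\ge c\log M$, then (5) holds trivially for $C\ge c^{-1/2}$. We may therefore assume $L\log(\mathcal QM)\le M^c$, which also forces $M$ to be large. Set
$$q=\lfloor M/L\rfloor,\qquad n=\lceil C_1\log(\mathcal QM)\rceil.$$
Then $3\le n\le q$. After adding players with zero costs, $G_f$ is an $m$-player chain game of length $L$.

We have $\tau=O(\tau_0)$, so $K=O(\sqrt{\tau_0\log M})$. Replacing $q$ by $m$ in the sum of Proposition 1 changes each term by at most $\log(2L)=O(\sqrt{\tau_0\log M})$.

Suppose (5) fails for a sufficiently large $C$. By Proposition 1, for every $f$ and every $T$-sparse $\varepsilon$-CCE of $G_f$, some layer is revealing with probability greater than $q^{-1/2}$.

Given query access to $f$, run the assumed algorithm on $G_f$. From its output, draw $\lceil2\sqrt q\rceil$ independent copies of $(Z_h,u^{(h)})_{h\le L}$. Compute the corresponding words, and check whether any point at which $f$ is evaluated is a solution. This finds a solution with probability at least $\frac23(1-e^{-2})>\frac12$.

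The procedure makes at most $\mathcal Q\,M^{O(1)}$ evaluations of $f$, with an exponent that does not depend on $C_1$. For large $C_1$, this is less than $2^{c_0n}$. Since $4\rho\le\delta_0$, this contradicts Theorem 2. ∎
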